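# The Price of Parsimonious Cross-Product Terms in One-Hidden-Layer Nets of Bounded Precision

Claude

*Autonomous unpublished manuscript*

***Abstract*—A general quadratic node has $d(d+1)/2$ second-order coefficients. The net with complex weights and other architectures replace them by far fewer parameters. We bound the cost of this saving from both sides. The nets considered have one hidden layer, arbitrary bounded activation functions, quadratic internal representations with Hessians in a prescribed family, and output weights whose moduli sum to at most $2^b$. The task is to approximate the single node $\cos(\lambda x^TQx/2)$ on the unit cube with error $1/4$. Suppose the family is parametrized polynomially by at most $(1-\varepsilon)d^2/2$ parameters, with $\varepsilon$ fixed, and that $b$ and the degree of the parametrization are polynomial in $d$. Then a random $Q$ requires $2^{\Omega(d\log d)}$ nodes for some $\lambda$ polynomial in $d$. For fixed $d$, any semialgebraic family, almost every $Q$, and $\log\lambda\ll b\ll\lambda$, the cost is governed by the least rank $\rho$ of the difference between $Q$ and a member of the family. If Gaussian gates with widths down to order $\lambda^{-1/2}$ are allowed, the number of nodes is $(\lambda/b)^{\rho/2}$ to within a factor $O(\lambda^2)$. Without gates its order lies between $(\lambda/b)^{\rho/2-1}$ and $\lambda^\rho$. The best generic $\rho$ attainable with $p$ parameters is $d-\sqrt{2p}+O(1)$. An example shows that the lower bound in terms of rank fails if $b$ is unrestricted.**

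***Index Terms*—Basis functions, complex weights, cross-product terms, lower bounds, quadratic neurons.**

## I. INTRODUCTION

Many computational architectures pass polynomials of degree at most two through univariate functions and add the results. Perceptrons, radial basis function (RBF) nets [1], second-order nets [2], and the quadratic nets of [3] are of this kind. Their common model is

$$\tilde f(x)=\sum_{n=1}^N a_n\,g_n(\varphi_n(x)),\qquad \varphi_n(x)=\tfrac12x^TA_nx+l_n^Tx+\beta_n, \tag{1}$$

where $x\in I^d=[0,1]^d$, the $g_n$ are the *external functions*, and the $\varphi_n$ are the *internal representations*. The architectures differ in the set $\mathcal A$ of symmetric matrices from which the $A_n$ are taken.

Igelnik, Tabib-Azar, and LeClair [4] proposed the net with complex weights (CWN), in which $\varphi(x)=|\langle w,x-z\rangle|^2$ with $w\in\mathbb C^d$. They argued that cross-product terms make a node stronger, and that about $2d$ parameters suffice to provide them, in place of about $d^2/2$. Their theoretical evidence was a one-node solution of the XOR problem and a universal approximation theorem. Neither says whether a net of such economical nodes can do the work of a general quadratic node at a tolerable size.

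We study this question for all parametrizations at once. The target is $\cos(\lambda x^TQx/2)$ and the permitted error is $1/4$. The external functions are arbitrary with $|g_n|\le1$, the internal parameters may have any size, and $\sum|a_n|\le2^b$. There are three main results.

1. *Saving any fixed fraction of the parameters costs exponentially many nodes.* This holds for every polynomial parametrization and a random $Q$, when its degree and $b$ are polynomial in $d$ and $\lambda$ is a suitable polynomial in $d$ (Theorem 3).
2. *A rank governs the cost.* Fix $d$ and a semialgebraic $\mathcal A$, and let $\log\lambda\ll b\ll\lambda$. Put $\rho=\min_{A\in\mathcal A}\operatorname{rank}(Q-A)$. For almost every $Q$, the order of the required number of nodes lies between $(\lambda/b)^{\rho/2-1}$ and $\lambda^\rho$. If nodes may carry Gaussian gates with widths down to order $\lambda^{-1/2}$, the lower bound persists and order $b^2(\lambda/b)^{\rho/2}$ suffices (Theorem 2).
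3. *Few parameters give almost no gain in the exponent over RBF nets.* With $p$ parameters, $\rho\ge d-\sqrt{2p}$ for almost every $Q$. For $b=\lambda^{o(1)}$ the exponent of $\lambda$ is therefore at least $d/2-\sqrt{p/2}-1$. RBF nets with free centers attain $d/2+2$ without gates (Proposition 2).

Section II states the problem and gives the constructions. Section III proves the lower bound and the main theorems. Section IV treats examples, including CWN, and Section V concludes. The Appendix contains a lemma on random matrices.

Exponential lower bounds for perceptrons, the case $\mathcal A=\{0\}$, were proved by Eldan and Shamir [5] and Daniely [6]. Bortolotto, Ganacim, and Oliveira [7] treated a radial target of our type under Gaussian measure. Safran [8] and Zhu and Ren [9] obtained separations from perceptrons on compact domains with no bound on the weights; our results do not supersede theirs in that respect. Fan, Xiong, and Wang [3] separated quadratic nets from perceptrons. Closest to our question is the work of Amsel, Yehudai, and Bruna [10], who showed that many low-rank attention heads cannot replace one of full rank. In these works the weaker units are affine or of low rank, and the proofs use that structure. Here the units may have full rank and need not share any structure.

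Our tools include Gaussian wave packets [11], Monte Carlo sampling as in [12], [13], and the regularized integration by parts of [14], [15]. The count in the Appendix is a quantitative relative of Valiant's dimension count for rigid matrices [16].

## II. SIMULATION PROBLEM

Let $d\ge2$. For a real symmetric matrix $A$ put $q_A(x)=\frac12x^TAx$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|=s_1$. Norms of functions refer to Lebesgue measure on $I^d$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

An *architecture* is a nonempty set $\mathcal A$ of real symmetric $d\times d$ matrices that is closed under multiplication by real numbers. It has *$p$ parameters and degree $D$*, where $p,D\ge1$, if it is the image of a polynomial map of degree at most $D$ on $\mathbb R^p$. Only the parameters of the Hessian are counted. For example, the matrices $t\operatorname{Re}(w\bar w^T)$ of CWN give $p=2d+1$ and $D=3$.

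We enlarge (1) by allowing each node a Gaussian gate:

$$\tilde f(x)=\sum_{n=1}^N a_n\,h_n(x)\,g_n(\varphi_n(x)),\qquad h_n(x)=e^{-q_{G_n}(x-z_n)}. \tag{2}$$

Here $N\ge1$, $A_n\in\mathcal A$, $G_n$ is positive semidefinite, and $g_n$ is a Borel function with $|g_n|\le1$. Activations such as ReLU or the thin plate function are included, after they are set to zero outside $\varphi_n(I^d)$ and rescaled.

The net has *precision* $b\ge1$ if $\sum|a_n|\le2^b$. No parameter is rounded: $b$ only limits the number of binary digits that can cancel in the sum.

The target is the node

$$f(x)=\cos(\lambda q_Q(x)),\qquad \|Q\|\le1,\quad \lambda\ge d.$$

A net *simulates* $f$ if $\|f-\tilde f\|_2\le1/4$. It is *plain* if all $G_n=0$. For $K\ge1$, it is *$K$-gated* if all $\|G_n\|\le K\lambda$.

For the constructions, let $A\in\mathcal A$ and suppose that $R=Q-A$ has rank at most $\rho$, where $1\le\rho\le d$. Let $V$ be a $\rho$-dimensional subspace containing the range of $R$, and let $\Pi$ be the orthogonal projection onto $V$. Put $v=\Pi x$, and let $v_0$ be the projection of the center of the cube. The mean of $|v-v_0|^2$ over the cube is $\rho/12$.

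It suffices to approximate $e^{i\lambda q_R(v)}$. Multiplying by $e^{i\lambda q_A(x)}$ and taking real parts then gives a net with cosine external functions.

*Proposition 1:* If $\|R\|\le K$ and $K\ge1$, then $f$ is simulated by a plain net with
$$N\le65(4K\rho\lambda)^{\rho},\qquad \sum|a_n|\le(4K\rho\lambda)^{\rho/2}.$$

*Proof:* The function $\chi=\exp(-|v-v_0|^2/(6\rho))$ satisfies $\|1-\chi\|_2^2\le1/72$. Let $r_1,\dots,r_\rho$ be the eigenvalues of $R$ on $V$. The formula for the Fourier transform of a complex Gaussian gives $\chi e^{i\lambda q_R}=\int e^{i\xi\cdot v}\,d\nu(\xi)$, where $\nu$ has total variation
$$W=\prod_j(1+9\rho^2\lambda^2r_j^2)^{1/4}\le(4K\rho\lambda)^{\rho/2}.$$
Draw $N=\lceil64W^2\rceil$ independent frequencies from $|\nu|/W$. The Monte Carlo sum has coefficients of modulus $W/N$ and expected squared error at most $1/64$. For some sample the total error is less than $1/4$. ∎

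The other two constructions follow from one lemma.

*Lemma 1:* Let $\Omega\ge1$, and let $\omega:V\to\mathbb C$ satisfy
$$\int|\omega|\le2,\quad \int|y|^2|\omega(y)|\,dy\le2\rho,\quad \int|\omega|^2\le\Omega,\quad \Big|\int\omega e^{-i\lambda q_R}-1\Big|\le\frac1{20}.$$
Then there are $M\le C^\rho\Omega$ points $z_j\in V$ with $|z_j-v_0|\le50\sqrt\rho$, real affine functions $\ell_j$, and a number $0<\alpha\le C^\rho$ such that
$$\Big\|e^{i\lambda q_R}-\frac\alpha M\sum_{j=1}^M\omega(v-z_j)e^{i\ell_j(v)}\Big\|_2\le\frac14 .$$

*Proof:* The function $\ell_z(v)=\lambda q_R(v)-\lambda q_R(v-z)$ is affine in $v$, and
$$\int_V\omega(v-z)e^{i\ell_z(v)}\,dz=e^{i\lambda q_R(v)}\int\omega e^{-i\lambda q_R}.$$
This is within $1/20$ of $e^{i\lambda q_R(v)}$. Restrict the integral to the ball $B$ of radius $50\sqrt\rho$ about $v_0$, whose volume $\alpha$ is at most $C^\rho$. By the Cauchy–Schwarz and Markov inequalities, the squared norm of the omitted part is at most
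$$2\int|\omega(y)|\,\frac{\rho/12+|y|^2}{2500\rho}\,dy<\frac1{400}.$$
Now draw $M=\lceil400\alpha\Omega\rceil$ independent uniform points of $B$. At each $v$ the Monte Carlo sum has variance at most $\alpha\Omega/M\le1/400$. For some sample the three errors add up to at most $3/20$. ∎

*Proposition 2:* For every $Q$ with $\|Q\|\le1$, the target is simulated by a plain RBF net with nodes $\cos(\alpha_n|x-z_n|^2+\beta_n)$, $z_n\in\mathbb R^d$, such that
$$N\le\lambda^2(Cd\lambda)^{d/2},\qquad \sum|a_n|\le(Cd\lambda)^{d/2}.$$

*Proof:* Take $R=Q$, $V=\mathbb R^d$, and $u=51^2d$. Choose an odd integer $m$ between $50du^2\lambda^2$ and $100du^2\lambda^2$. Let $\omega$ be the probability density equal to $Z^{-1}\cos^m(|y|^2/u)$ for $|y|^2\le\pi u/2$ and to zero elsewhere.

Under $\omega$ the variable $s=|y|^2/u$ has density proportional to $s^{d/2-1}\cos^ms$. Integration by parts gives $d/2=mE[s\tan s]\ge mEs^2$, so $E|y|^2\le1/(10\lambda)$. This verifies the second and fourth conditions of Lemma 1.

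On the ball $|y|^2\le1/(10\lambda)$ we have $\cos^ms\ge e^{-ms^2}\ge e^{-d}$. Hence $\int\omega^2\le1/Z\le(Cd\lambda)^{d/2}$.

Apply Lemma 1. On the cube $|x-z_j|^2\le u$, so the cutoff in $\omega$ plays no role. The function $\cos^ms$ is a convex combination of $m+1\le Cd^3\lambda^2$ exponentials $e^{iks}$ with $k$ odd. Each resulting phase is a nonzero multiple of $|x|^2$ plus an affine function. Completing the square gives nodes of the stated form. ∎

With gates, the exponent of Proposition 1 is halved, and additional precision can replace nodes.

*Proposition 3:* Let $K\ge1$, $\|R\|\le cK$, and $C\rho\log(K\lambda)\le b\le\rho\lambda$. Then $f$ is simulated by a $K$-gated net of precision $b$ with
$$N\le b^2\Big(\frac{CK\rho\lambda}{b}\Big)^{\rho/2}.$$

*Proof:* By Jackson's theorem, an $L$-Lipschitz function on $[0,1]$ is within $CL/J$ of a polynomial of degree $J$. Apply this to $\tau\mapsto\max(\tau,1/e)^{-im}$, where $m\ge1$. We obtain a polynomial $T$ of degree $J\le C_1m$, with $C_1\ge1$ absolute, such that
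$$|T|\le1.01\ \text{ on }[0,1],\qquad |T(e^{-s/m})-e^{is}|\le0.01\ \text{ for }0\le s\le m.$$
Expansion in shifted Chebyshev polynomials shows that the moduli of the coefficients of $T$ sum to at most $3\cdot6^J$.

Put $m=b/(20C_1)$ and $\mu=K\rho\lambda/m$. The hypotheses give $m\ge2\rho$ and $1\le\mu\le K\lambda/2$. Let $\gamma$ be the centered Gaussian density on $V$ with covariance $\Pi/\mu$. Split $R=R_+-R_-$ into its positive and negative parts, and define
$$s_\pm=\lambda q_{R_\pm},\qquad \omega=\gamma\cdot T(e^{-s_+/m})\cdot\overline{T(e^{-s_-/m})}.$$

Under $\gamma$ the mean of $s_++s_-$ is at most $cm/2$. Thus, outside a set of probability $c/2$, the product of the last two factors is within $0.0201$ of $e^{i\lambda q_R}$. Also $|\omega|\le1.03\gamma$. For $c\le1/50$, Lemma 1 applies with $\Omega=\mu^{\rho/2}$.

The function $\omega$ is a combination of $(J+1)^2\le b^2$ gates with matrices
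$$\mu\Pi+\frac\lambda m\,(jR_++j'R_-),\qquad 0\le j,j'\le J.$$
Their norms are at most $K\lambda$ if $c\le1/(2C_1)$. The net therefore has at most $b^2C^\rho\mu^{\rho/2}$ nodes. Finally,
$$\sum|a_n|\le C^\rho\mu^{\rho/2}\cdot9\cdot36^{b/20}\le2^b$$
by the lower bound on $b$. ∎

## III. LOWER BOUND AND THE RANK LAW

### A. Basic Idea

In Lemmas 2–4 and Theorem 1 we assume that, for some $1\le\rho\le d$ and $0<\kappa\le1$,

$$s_\rho(Q-A)\ge\kappa\qquad\text{for all }A\in\mathcal A. \tag{3}$$

A bound on the correlation of each node with the target would not suffice, because $2^b$ may far exceed the reciprocal of that correlation. We measure the correlation locally, in a window of width $\lambda^{-1/2}$ about a point $z$. For each node it is much smaller than $2^{-b}$ unless $z$ lies in a small set. These sets must therefore cover a fixed part of the cube.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. For a node with gate $h$ and internal representation $\varphi$, define
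$$\langle F\rangle_z=E\,F(z+\xi/\sqrt\lambda),\qquad k_t(z)=\big\langle h\,e^{i\lambda(t\varphi-q_Q)}\big\rangle_z,\quad t\in\mathbb R.$$
We treat two cases together by putting

$$(r,\theta)=\begin{cases}(\rho,\ \kappa^2/(4K))&\text{for $K$-gated nets},\\(\lceil\rho/2\rceil,\ \kappa^2/4)&\text{for nets with arbitrary gates}.\end{cases} \tag{4}$$

### B. Exponential External Functions

*Lemma 2:* For each node there are real polynomials $P_t(z)$ of degree at most two with the following properties.

1. $P_t\ge0$ and $|k_t|\le e^{-\lambda P_t}$ on $\mathbb R^d$.
2. The eigenvalues of the Hessian of $P_t$ lie in $[0,1]$, and at least $r$ of them are at least $\theta$.
3. Each coefficient of $P_t$ is a quotient of two polynomials in $t$ of degree at most $2d+1$, with positive denominator.

*Proof:* Write $he^{i\lambda(t\varphi-q_Q)}=e^{-\lambda\Psi}$. The complex quadratic polynomial $\Psi$ depends affinely on $t$ and has nonnegative real part on $\mathbb R^d$. Its Hessian is $X=G'+iH$, where $G'=G/\lambda$ and $H=Q-tA$.

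For every $\mu>0$, Gaussian integration gives

$$\big|Ee^{-\mu\Psi(z+\xi/\sqrt\mu)}\big|=|\det(I+X)|^{-1/2}e^{-\mu P_t(z)}, \tag{5}$$

where
$$P_t=\operatorname{Re}\Big(\Psi-\tfrac12\nabla\Psi^T(I+X)^{-1}\nabla\Psi\Big).$$
The left side of (5) is at most one, so letting $\mu\to\infty$ shows that $P_t\ge0$. Since $|(I+X)v|\ge|v|$ for $v\in\mathbb C^d$, we have $|\det(I+X)|\ge1$. Taking $\mu=\lambda$ proves property 1. Cramer's rule gives property 3, with denominator $|\det(I+X)|^2$.

The Hessian $S$ of $P_t$ is the real part of $X(I+X)^{-1}$. This matrix is symmetric, so $S$ is also its Hermitian part. For $u=(I+X)v$ it follows that

$$u^*Su=a:=v^*G'v+|Xv|^2,\qquad a\le|u|^2\le|v|^2+2a. \tag{6}$$

Hence the eigenvalues of $S$ lie in $[0,1]$.

If $\|G'\|\le K$, then $|Hv|^2\le(|G'v|+|Xv|)^2\le(K+1)a$. By (3), $|Hv|\ge\kappa|v|$ on a complex subspace of dimension $\rho$. On its image under $I+X$, (6) gives $|u|^2\le4Ka/\kappa^2$.

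For an arbitrary gate, use $H=(X-X^*)/(2i)$. Weyl's inequality gives $s_r(X)\ge s_{2r-1}(H)\ge\kappa$. Thus $a\ge\kappa^2|v|^2$ on a subspace of dimension $r$, and on its image $|u|^2\le3a/\kappa^2$.

In both cases the min–max principle proves property 2. ∎

*Lemma 3:* For $0<\eta\le1$, the set
$$\mathcal E=\{z\in I^d:\ P_t(z)\le\eta\ \text{ for some }t\in\mathbb R\}$$
has volume at most $Cd^6\eta^{-1}\big(C\eta/(\theta r)\big)^{r/2}$.

*Proof:* Call $t$ *active* if $P_t(z')\le\eta$ for some $z'\in I^d$. Nonnegativity and the bound on the Hessian give $|\nabla P_t(z')|^2\le2P_t(z')\le2$. Since $|z'|\le\sqrt d$, all coefficients of an active $P_t$ lie in $[-3d,3d]$. There are at most $3d^2$ coefficients.

Mark every $t$ at which a nonconstant coefficient equals a multiple of $\eta/(3d^2)$ lying in $[-4d,4d]$. By property 3, the marks divide $\mathbb R$ into at most $Cd^6/\eta$ points and open intervals. If two active values $t,t'$ belong to the same piece, then $|P_t-P_{t'}|\le\eta$ on the cube. Therefore $\mathcal E$ is covered by $Cd^6/\eta$ sets of the form $\{P_t\le2\eta\}$.

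A nonnegative quadratic polynomial attains its minimum. By property 2, each of these sets therefore projects into a ball of radius $2\sqrt{\eta/\theta}$ in some $r$-dimensional subspace. The unit ball of that subspace has volume at most $(2\pi e/r)^{r/2}$. By Ball's theorem [17], together with Brunn's theorem, every section of the unit cube of codimension $r$ has volume at most $2^{r/2}$. Fubini's theorem completes the proof. ∎

### C. Arbitrary External Functions

*Lemma 4:* Let $z\in I^d$ and $0<\sigma\le1$, and suppose that $|k_t(z)|\le\sigma$ for all real $t$. Then every Borel function $g$ with $|g|\le1$ satisfies
$$\big|\langle h\,g(\varphi)\,e^{-i\lambda q_Q}\rangle_z\big|\le C\lambda\sigma^{1/4}.$$

*Proof:* If $\varphi$ is constant, use $t=0$. Otherwise rotate $\xi$ and absorb an affine change of argument into $g$. We may then replace $\varphi(z+\xi/\sqrt\lambda)$ by
$$U=\sum_j\big(\tfrac12\alpha_j\xi_j^2+\beta_j\xi_j\big),\qquad |\alpha_j|,|\beta_j|\le1,\quad \max(|\alpha_1|,|\beta_1|)=1.$$
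Let $W$ be the value of $he^{-i\lambda q_Q}$ at $z+\xi/\sqrt\lambda$. Define a complex measure on $\mathbb R$ by $\nu(B)=E[W1_{U\in B}]$. Its Fourier transform is bounded by $\sigma$, and we must bound its total variation $\|\nu\|$.

We first show that $\nu$ changes little under a shift. Put $\Delta=\partial_1U=\alpha_1\xi_1+\beta_1$. Then $\Pr(|\Delta|\le y)\le Cy$ for all $y>0$. This is clear if $|\alpha_1|=1$ or $\alpha_1=0$. In the remaining case $|\beta_1|=1$, and the density of $\Delta$ on $[-\frac12,\frac12]$ is at most $|\alpha_1|^{-1}e^{-1/(8\alpha_1^2)}\le C$. Consequently,

$$E\frac{\delta^2}{\Delta^2+\delta^2}\le C\delta\qquad(\delta>0). \tag{7}$$

Along any line, $h$ is unimodal with values in $[0,1]$, so $E|\partial_1h|\le1$. The derivative of the phase of $W$ is at most $\sqrt{\lambda d}+|\xi|$ in modulus. Hence $E|\partial_1W|\le3\lambda$.

Let $g$ be continuous with $|g|\le1$, let $s\ne0$, and put
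$$\Gamma(u)=\int_u^{u+s}g,\qquad \psi=\frac{\Delta}{\Delta^2+\delta^2}.$$
Then $|\Gamma|\le|s|$, $|\Gamma'|\le2$, and $|\psi|\le1/\delta$. By (7), $E|\partial_1\psi|\le C/\delta$. Gaussian integration by parts gives
$$E[\Gamma'(U)W]=E\Big[\Gamma'(U)W\frac{\delta^2}{\Delta^2+\delta^2}\Big]+E\big[\Gamma(U)\big(\xi_1\psi W-\partial_1(\psi W)\big)\big].$$
The modulus of the right side is at most $C\delta+C\lambda|s|/\delta$. Take $\delta=\sqrt{|s|}$. Since $\Gamma'(u)=g(u+s)-g(u)$, a shift by $s$ changes $\nu$ by at most $C\lambda\sqrt{|s|}$ in total variation.

Let $\nu_\tau$ be the convolution of $\nu$ with the centered Gaussian of standard deviation $\tau\le1$. Then $\|\nu-\nu_\tau\|\le C\lambda\sqrt\tau$. By Fourier inversion the density of $\nu_\tau$ is at most $\sigma/\tau$ in modulus. Since $E|U|\le2d$, its variation outside $[-L,L]$ is at most $3d/L$. Thus
$$\|\nu\|\le C\lambda\sqrt\tau+2L\sigma/\tau+3d/L.$$
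Choose $\tau=\sigma^{1/2}$ and $L=\sigma^{-1/4}$. ∎

### D. Main Theorems

*Theorem 1 (Lower Bound):* Assume (3) and $Cd^2b\le\lambda\le2^b$. Every $K$-gated net of precision $b$ with $\|f-\tilde f\|_1\le1/4$ has

$$N\ge\frac{c\,b}{d^6\lambda}\Big(\frac{c\,\kappa^2\rho\,\lambda}{Kb}\Big)^{\rho/2}. \tag{8}$$

For plain nets, (8) holds with $K=1$. For nets with arbitrary gates, it holds with $K=1$ and with $\lceil\rho/2\rceil$ in place of $\rho$.

*Proof:* Put $\eta=C_2b/\lambda$, where $C_2$ is a large absolute constant. The hypothesis on $\lambda$ ensures $\eta\le1$. Let $\mathcal E_1,\dots,\mathcal E_N$ be the sets of Lemma 3 for the nodes of the net. Let $\mathcal E_0$ be the set for the node with $h=1$ and $\varphi=0$, whose polynomial is $P(z)=\frac12z^TQ^2(I+Q^2)^{-1}z$.

Let $z$ lie in the smaller cube $[\frac1{20d},1-\frac1{20d}]^d$ and in none of these sets. Lemmas 2 and 4 give
$$|\langle\tilde fe^{-i\lambda q_Q}\rangle_z|\le2^b\,C\lambda\,e^{-C_2b/4}\le0.01 .$$
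Formula (5) with $\Psi=2iq_Q$ gives
$$|\langle e^{-2i\lambda q_Q}\rangle_z|\le\exp\big(-2\lambda z^TQ^2(I+4Q^2)^{-1}z\big)\le e^{-\lambda P(z)}\le0.01 .$$
Since $fe^{-i\lambda q_Q}=\frac12+\frac12e^{-2i\lambda q_Q}$, we obtain $\langle|f-\tilde f|\rangle_z\ge0.48$.

Points outside $I^d$ contribute at most $(1+2^b)\,2d\,e^{-\lambda/(800d^2)}\le0.01$ to this average. Hence
$$\langle1_{I^d}\,|f-\tilde f|\rangle_z\ge0.47 .$$
The integral of the left side over all $z\in\mathbb R^d$ equals $\|f-\tilde f\|_1\le1/4$. The smaller cube has volume at least $0.9$. Therefore
$$\sum_{n=0}^N\operatorname{vol}\mathcal E_n\ge0.9-\frac{0.25}{0.47}>\frac13.$$
Lemma 3 and (4) now give (8) in each case. ∎

*Theorem 2 (Rank Law):* Let $\mathcal A$ be a semialgebraic architecture, and put $\rho=\min_{A\in\mathcal A}\operatorname{rank}(Q-A)$. For almost every $Q$ with $\|Q\|\le1$ and every sufficiently large $K$, there are $c',C'>0$, depending only on $d,\mathcal A,Q,K$, with the following property. Whenever $C'\log\lambda\le b\le c'\lambda$, the least sizes of $K$-gated and of plain nets of precision $b$ that simulate $f$ satisfy

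$$c'\Big(\frac\lambda b\Big)^{\rho/2-1}\le N_{\rm gated}\le C'b^2\Big(\frac\lambda b\Big)^{\rho/2},\qquad N_{\rm gated}\le N_{\rm plain}\le C'\lambda^\rho. \tag{9}$$

*Proof:* If $\rho=0$, one node suffices. Otherwise the upper bounds are Propositions 1 and 3.

Let $\Sigma_j$ be the set of sums of a matrix in $\mathcal A$ and a symmetric matrix of rank at most $j$. It is semialgebraic, so $\overline{\Sigma_j}\setminus\Sigma_j$ has smaller dimension than $\Sigma_j$ [18, Prop. 2.8.13] and is a null set. Let $Q$ avoid these finitely many null sets. Since $Q\notin\Sigma_{\rho-1}$,
$$\inf_{A\in\mathcal A}s_\rho(Q-A)=\operatorname{dist}(Q,\Sigma_{\rho-1})>0.$$
Thus (3) holds and Theorem 1 applies. ∎

By a *random* $Q$ we mean a symmetric matrix whose entries on and above the diagonal are independent and uniform on $[-1/d,1/d]$. It always satisfies $\|Q\|\le1$.

*Theorem 3 (The Price of Parsimony):* Let $\mathcal A$ have $p<d(d+1)/2$ parameters and degree $D$. Let $k$ be the largest integer with $k(k+1)/2\le p$.

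a) For almost every $Q$, the rank in Theorem 2 satisfies $\rho\ge d-k$. For some architecture with $p$ parameters, equality holds for almost every $Q$.

b) Let $0<\varepsilon<1$ and $p\le(1-\varepsilon)d^2/2$. With probability at least $1-2^{-d^2}$, a random $Q$ has the following property. Whenever $(dD)^{C/\varepsilon}\,b\le\lambda\le2^b$, every net of precision $b$, with arbitrary gates, that simulates $f$ has

$$N\ge(\lambda/b)^{\varepsilon d/32-2}. \tag{10}$$

*Proof:* a) Apply Lemma 5 of the Appendix with $m=k+1$ and let $\kappa\to0$. Since $m(m+1)/2>p$, almost surely $\inf_As_{d-k}(Q-A)>0$. This property is invariant under scaling of $Q$, so it holds for almost every symmetric matrix.

For equality, let $\mathcal A$ consist of the matrices supported on the leading $k\times k$ block. The trailing block $Q_{22}$ is invertible for almost every $Q$. Choosing $A_{11}=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$ gives $\operatorname{rank}(Q-A)=d-k$.

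b) Take $m=\lceil(1-\varepsilon/4)d\rceil$. Then $m(m+1)/2\ge p+\varepsilon d^2/4$, so the probability in Lemma 5 is at most $(CDd^8)^{d^2}\kappa^{\varepsilon d^2/4}$. This is at most $2^{-d^2}$ for $\kappa=(dD)^{-C_3/\varepsilon}$, with $C_3$ absolute. Outside that event, (3) holds with $\rho=d-m+1\ge\varepsilon d/4$.

Put $y=\lambda/b$ and $r=\lceil\rho/2\rceil\ge\varepsilon d/8$. If the constant in the hypothesis is large enough, then Theorem 1 applies, $c\kappa^2y\ge\sqrt y$, and $c/d^6\ge1/y$. Hence $N\ge y^{r/4-2}$, which implies (10). ∎

## IV. MATHEMATICAL EXAMPLES

In Examples 1–3 the nets are plain, $\lambda=d^5$, and $d\to\infty$. The lower bounds refer to precision $b=d^2$.

*Example 1—CWN and RBF Net:* The Hessian of a CWN internal representation has rank at most two. For $Q=I$, condition (3) therefore holds with $\rho=d-2$ and $\kappa=1$. By (8), the single radial node $\cos(\lambda|x|^2/2)$ requires at least $d^{(2-o(1))d}$ CWN nodes, whatever their external functions.

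In the other direction, let $Q$ have rank at most two. Proposition 1 with $A=0$ gives $C\lambda^2$ nodes with affine internal representations and error less than $1/4$. On the cube, every affine function is a uniform limit of functions $\alpha|x-z|^2+\beta$. Thus $C\lambda^2$ RBF nodes suffice. For cosine nodes, the comparison favors the RBF net by an exponential factor.

*Example 2—A Sum of Cross-Products:* Let $d$ be even and $q_Q(x)=\sum_{j\le d/2}x_jx_{j+d/2}$. Let $\mathcal A$ consist of all sums of a diagonal matrix and a symmetric matrix of rank at most two. This covers perceptrons, RBF nets, CWN, the nodes of [3], and their mixtures.

The upper right block of $Q-A$ is the identity minus a matrix of rank at most two. Hence (3) holds with $\rho=d/2-2$ and $\kappa=1$, and $N\ge d^{(1-o(1))d}$.

*Example 3—The Role of Precision:* Keep $Q$ from Example 2. Its eigenvalues are $1$ and $-1$, each with multiplicity $d/2$. Let $\mathcal A$ consist of all positive or negative semidefinite matrices. Then (3) holds with $\rho=d/2$ and $\kappa=1$, so precision $d^2$ forces $N\ge d^{(1-o(1))d}$.

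Now put $\zeta=e^{i|x|^2/(4d)}$ and $m=2d\lambda$. On the cube $|1-\zeta|\le1/4$, and
$$e^{i\lambda q_Q}=e^{i\lambda q_{Q+I}}\,\zeta^{-m}=e^{i\lambda q_{Q+I}}\sum_{j\ge0}\binom{m+j-1}{j}(1-\zeta)^j .$$
The binomial coefficient is at most $2^{m+j}$, so truncation after $j=m+2$ leaves an error at most $1/4$. Expanding in powers of $\zeta$ and taking real parts gives a plain net with positive semidefinite Hessians. It has $2d^6+3$ nodes and precision $6d^6+5$.

Thus a polynomial increase in precision can save exponentially many nodes. The dependence on $b$ cannot be removed from Theorem 1, even for plain nets.

*Example 4—Quadratic Decision Regions:* Assume (3), and let $2^{-b}\le\delta\le c/(d^3b)$. Then there is a level $s$ such that every plain net of precision $b$ with $\|\tilde f-1_{\{q_Q\le s\}}\|_1\le\delta$ has

$$N\ge\frac{c\delta^2}{d^5}\Big(\frac{c\kappa^2\rho}{d\,b\,\delta}\Big)^{\rho/2}. \tag{11}$$

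To see this, use the staircase reduction of [10], [19]. Suppose $N$ nodes suffice for every level, and put $\lambda=1/(10d\delta)$. On $[-d/2,d/2]$, approximate $\cos\lambda s$ within $1/10$ by a staircase with $\lceil1/\delta\rceil$ steps. The moduli of its jumps sum to at most $\lambda d$. Replace each indicator by its net. The result has at most $2N/\delta$ nodes, precision $2b$, and $L^1$ distance at most $1/5$ from $f$. Theorem 1 gives (11).

The region can be taken to be an ellipsoid. If (3) holds for $\mathcal A+\mathbb RI$, which has only one more parameter, then it holds for the positive definite matrix $(Q+2I)/3$ with $\kappa/3$. Bound (11) concerns the real output of the net, not the sign of that output.

## V. CONCLUSION AND FUTURE WORK

For one-hidden-layer nets of bounded precision, the cost of simulating a generic quadratic cosine node is controlled by the rank of the part of its Hessian that the architecture cannot match. With $p$ parameters that rank can be lowered by about $\sqrt{2p}$ and no more. At polynomial precision and degree, no polynomial parametrization that saves a fixed fraction of the coefficients can replace the general quadratic node with polynomially many nodes.

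Two questions remain open. For plain nets, (9) determines the exponent only to within a factor of about two, although Proposition 2 settles the leading term for the best architecture with $o(d^2)$ parameters. We also do not know whether Theorem 3(b) has an analog for plain nets with unrestricted output weights. Example 3 does not decide this, since its architecture has full dimension.

## APPENDIX

## RANK DISTANCE OF A RANDOM MATRIX FROM AN ARCHITECTURE

We use Warren's theorem [20] in the following form [21]. If $n\ge p$, then $n$ real polynomials of degree at most $\Delta$ in $p$ variables realize at most $(8e\Delta n/p)^p$ sign patterns in $\{-,0,+\}^n$.

*Lemma 5:* Let $\mathcal A$ have $p\le d^2$ parameters and degree $D$. For $1\le m\le d$, $0<\kappa\le1$, and a random $Q$,
$$\Pr\Big[\inf_{A\in\mathcal A}s_{d-m+1}(Q-A)<\kappa\Big]\le\Big(\frac{CDd^4}{\kappa}\Big)^p(4d^4\kappa)^{m(m+1)/2}.$$

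*Proof:* For a real symmetric $M$, the inequality $s_{d-m+1}(M)\le\kappa$ holds exactly when $|Mv|\le\kappa|v|$ on some $m$-dimensional subspace. The subspace may be taken real or complex.

First, we show that for each fixed $A$,

$$\Pr[s_{d-m+1}(Q-A)\le\kappa]\le(d^4\kappa)^{m(m+1)/2}. \tag{A1}$$

Put $M=Q-A$ and take such a real subspace. By choosing a maximal minor, we find a $d\times m$ basis matrix $B$ whose rows in some set $J$ form the identity and whose entries have modulus at most one. Then $\|B\|\le d$ and $\|MB\|\le\kappa d$.

Suppose $(M',B')$ is another such pair with the same $J$, and that $M'=M$ outside the block $J\times J$. Then
$$M_{JJ}-M'_{JJ}=B'^T(MB)-(M'B')^TB$$
has norm at most $2\kappa d^2$. So, given $J$ and the entries outside this block, each of its $m(m+1)/2$ independent entries is confined to an interval of length $2\kappa d^2$. Each lands there with probability at most $\kappa d^3$. Summing over the at most $d^m$ sets $J$ proves (A1). The argument is valid for every $\kappa>0$.

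Second, we pass to bounded coordinates on $\mathcal A$. Put $U(A)=(A+iI)^{-1}$, so that $\|U(A)\|\le1$. We claim that

$$\|U(A)-U(A')\|\le\frac\kappa6,\quad s_{d-m+1}(Q-A)\le\kappa\quad\Longrightarrow\quad s_{d-m+1}(Q-A')\le4\kappa. \tag{A2}$$

Let $|(Q-A)v|\le\kappa|v|$ and put $v'=U(A')(A+iI)v$. Since $|(A+iI)v|\le3|v|$, we have $|v'-v|\le\kappa|v|/2$. The identity
$$(Q-A')v'=(Q-A)v+(Q+iI)(v'-v)$$
then gives $|(Q-A')v'|\le2\kappa|v|\le4\kappa|v'|$. The map $v\mapsto v'$ is linear and invertible, so (A2) follows.

Third, we count. Since $U(A)=(A-iI)(A^2+I)^{-1}$, the real and imaginary parts of its entries are quotients of polynomials of degree at most $2dD$ in the $p$ parameters. Their common denominator $\det(A^2+I)$ is positive.

Compare each of these $2d^2$ functions with every multiple of $\kappa/(12d)$ in $[-1,1]$. The outcomes are the signs of between $2d^2$ and $50d^3/\kappa$ polynomials. By Warren's theorem at most $(CDd^4/\kappa)^p$ patterns occur. Two matrices with the same pattern satisfy $\|U(A)-U(A')\|\le\kappa/6$.

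Choose one matrix for each pattern. By (A2), the event in the lemma implies $s_{d-m+1}(Q-A')\le4\kappa$ for one of the chosen matrices. Applying (A1) with $4\kappa$ to each of them completes the proof. ∎
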